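\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage[english]{babel}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\Hint}{\mathfrak{H}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\RCA}{\mathsf{RCA}_0}
\newcommand{\WKL}{\mathsf{WKL}_0}
\newcommand{\Zw}{\mathsf{Z}_\omega}
\newcommand{\ov}{\overline}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\pneg}{{\sim}}
\newcommand{\nc}{\vec{\nabla}_{c}}
\newcommand{\nbe}{\vec{\nabla}_{\beta\eta}}
\newcommand{\nr}{\vec{\nabla}_{=}^{r}}
\newcommand{\ns}{\vec{\nabla}_{=}^{s}}
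\newcommand{\nbp}{\vec{\nabla}_{\mathfrak{b}}^{+}}
\newcommand{\nbm}{\vec{\nabla}_{\mathfrak{b}}^{-}}
\newcommand{\nfp}{\vec{\nabla}_{\mathfrak{f}}^{+}}
\newcommand{\nfm}{\vec{\nabla}_{\mathfrak{f}}^{-}}
\newcommand{\nm}{\vec{\nabla}_{m}}
\newcommand{\nd}{\vec{\nabla}_{d}}
\newcommand{\ncon}{\vec{\nabla}_{\mathit{con}}}

\title{On the Dependence of Model Existence on the Definition of Falsity\\ in Higher-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steen's Hintikka properties for Church's type theory refer to a negation that is defined from
primitive equality. Their model existence theorem is shown to depend on which correct definition is
chosen (over a countable signature with infinitely many parameters of each type). For the definitions
of Steen and of Andrews it is provable in $\RCA$. After one type in Steen's definition is changed, it
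is still true, but over $\WKL$ it implies the 1-consistency of higher-order arithmetic. For another
definition it is false, and no algorithm decides for which definitions it holds. Adding Brown and
Smolka's confrontation property makes it true for all of them.
\end{abstract}

\section{Introduction and Preliminaries}

Completeness proofs for calculi of Church's type theory~\cite{church} (HOL) commonly rest on a model
existence theorem, which says that each Hintikka set has a Henkin model. In the setting of
Steen~\cite{steen18}, equality is the only logical constant, so the negation that occurs in his ten
Hintikka properties is an abbreviation. Steen and Benzm\"uller~\cite[Theorem~5]{sb} obtain model
existence for these properties by a reduction to those of Brown~\cite{brown07}, and the completeness
proof for the calculus underlying Leo-III relies on their result~\cite{leo}. They also claim, leaving
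the proof open, that the reduction carries over to the slightly different definitions of
Andrews~\cite{andrews}.\footnote{References to \cite{sb} are to the arXiv version.} All correct
definitions of negation denote the same function, so one might expect that any of them will do.

In this paper we determine how far this expectation is justified. Let $\neg s$ stand for $s = F$,
where $F$ is a parameter-free sentence that is false in every Henkin model. Three such sentences are
$\bot^o$, $\bot^\iota$ and $K$, where
\[
\top^\tau := \big((=^\tau) = (=^\tau)\big), \qquad
\bot^\tau := \big((\lambda P_o.\,P) = (\lambda P_o.\,\top^\tau)\big), \qquad
K := \big((\lambda P_o\,Q_o.\,P) = (\lambda P_o\,Q_o.\,Q)\big).
\]
Steen's choice is $\bot^o$. Keeping his ten properties fixed, we prove the following.
\begin{enumerate}[(1)]
\item For $\bot^o$, and also for Andrews' definitions, model existence is provable in the weak system
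  $\RCA$ (Theorem~\ref{thm:weak}).
\item For $\bot^\iota$, model existence is true, but over $\WKL$ it implies the 1-consistency of
  higher-order arithmetic. Hence HOL with an axiom of infinity cannot prove it
  (Theorem~\ref{thm:lower}).
\item For $K$, model existence is false. Some Hintikka set contains three jointly unsatisfiable
  sentences (Theorem~\ref{thm:false}).
\item No algorithm decides, given such an $F$, whether model existence holds
  (Theorem~\ref{thm:undec}).
\end{enumerate}
One further property, confrontation, makes model existence true for every definition of negation
(Theorem~\ref{thm:reduction}), and the lower bound in (2) applies to this version as well. None of this
contradicts the theorem of~\cite{sb}, which concerns $\bot^o$. Throughout, there are countably
infinitely many parameters of each type. The results hold whether or not equations between
individuals are counted as atomic (cf.~\S\ref{sec:hintikka}).

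Benzm\"uller, Brown and Kohlhase~\cite{bbk09} showed that harmless-looking formulas can simulate cut
and thereby force a Hintikka set to be saturated. With $\bot^o$, every negated formula does
so~\cite[Lemma~4]{sb}. Steen~\cite{steen26} recently described the remaining sets: there is a greatest
one, and it has a standard model with one individual. Both \cite{sb} and \cite{steen26} keep the
definition $\bot^o$ fixed, and (1) is a short consequence of their ideas. Our contribution lies in
(2)--(4), which concern unsaturated sets that do contain negated formulas. The pattern of (2) is Takeuti's
argument that cut elimination implies 1-consistency; see Girard~\cite{girard} and, for second-order
logic, Arai~\cite[Theorem~5.1]{arai}. That argument does not apply as it stands, since our sets must be
closed under replacement of equals and must decide all equations between individuals. For (3) and (4)
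we borrow the undefined truth value from the semantics of cut-free proofs~\cite{schuette,girard}, the
use of a logical relation to build a frame from~\cite{bs}, and the device of obtaining a Hintikka set
by reinterpreting equality from~\cite{steen26}.

\paragraph{Paper structure.} The rest of this section fixes notation. \S\ref{sec:evident} recalls the
model existence theorem of Brown and Smolka. \S\ref{sec:hintikka} states Steen's properties for an
arbitrary negation and derives (1). The reduction for sets with confrontation is given in
\S\ref{sec:reduction}, the lower bound in \S\ref{sec:lower} and the counterexample in
\S\ref{sec:counter}. The construction behind the counterexample is reused for (4) in
\S\ref{sec:undec}.

\paragraph{Syntax of HOL.} Types are built from $o$ and $\iota$ with $\to$. A type
$\sigma_1\to\dots\to\sigma_n\to\nu$ with $\nu\in\{o,\iota\}$ \emph{ends in} $\nu$. The constants are
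the equality symbols $=^\tau$ of type $\tau\to\tau\to o$ and the parameters. A constant or variable of
a type $\iota\to\dots\to\iota$, including $\iota$ itself, is called \emph{first-order}. Formulas are
terms of type $o$, and sentences are closed formulas. An equation $s=^\tau t$ is called a
$\tau$-equation. We write $\equiv$ for identity in the metalanguage, $\equiv_{\beta\eta}$ for
convertibility, and $\ov{s}$ for a list of terms. The \emph{long normal form} of a term is its
$\beta$-normal $\eta$-long form.

\paragraph{Semantics of HOL.} A Henkin model has nonempty domains $\D_\tau$, where $\D_o$ consists of
the two truth values and $\D_{\sigma\to\tau}$ is a set of functions from $\D_\sigma$ to $\D_\tau$.
Every term has a value under every assignment, and $=^\tau$ denotes the identity relation on
$\D_\tau$; cf.~\cite{andrews,bbk04}.

\paragraph{Formal theories.} $\RCA$ and $\WKL$ are the usual subsystems of second-order
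arithmetic~\cite{simpson}. In them, a Henkin model is given by countable domains, an extensional
application operation and an evaluation function for all terms. By the L\"owenheim--Skolem theorem,
countability does not affect which model existence statements are true. \emph{Higher-order
arithmetic} $\Zw$ is extensional HOL, without description or choice, with first-order parameters
$0,S,+,\cdot$ and the universal closures of
\begin{equation}\label{eq:axioms}
Sx\neq 0,\quad Sx=Sy\Leftrightarrow x=y,\quad x+0=x,\quad x+Sy=S(x+y),\quad x\cdot 0=0,\quad
x\cdot Sy=x\cdot y+x .
\end{equation}
Number quantifiers range over the least set that contains $0$ and is closed under $S$, and set
quantifiers range over its subsets. In this way $\Zw$ includes second-order arithmetic. It is
\emph{1-consistent} if every $\Sigma_1$-sentence that it proves is true.

\section{Evident sets as defined by Brown and Smolka~\cite{bs}}\label{sec:evident}

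The language of Brown and Smolka has a primitive negation, written $\pneg$ here, in addition to the
equality symbols. Their free variables play the role of our parameters, and we identify the two. Let
$[s]$ be the $\beta$-normal form of $s$, and let $s\mathbin{\#}t$ abbreviate $\pneg(s=t)$. A set $E$ of
$\beta$-normal sentences is \emph{evident} if it has the following properties, in which $p$ is a
parameter.

\paragraph{Properties of evident sets~\cite[Fig.~4]{bs}:}
\begin{description}[font=\normalfont,itemsep=0pt]
\item[$\mathcal{E}_{\neg\neg}$:] $\pneg\pneg s\in E$ implies $s\in E$.
\item[$\mathcal{E}_{\mathrm{BQ}}$:] $s=^ot\in E$ implies $s,t\in E$ or $\pneg s,\pneg t\in E$.
\item[$\mathcal{E}_{\mathrm{BE}}$:] $s\mathbin{\#}t\in E$ at type $o$ implies $s,\pneg t\in E$ or
  $\pneg s,t\in E$.
\item[$\mathcal{E}_{\mathrm{FQ}}$:] $s=^{\sigma\to\tau}t\in E$ implies $[s\,u]=[t\,u]\in E$ for all
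  closed normal $u_\sigma$.
\item[$\mathcal{E}_{\mathrm{FE}}$:] $s\mathbin{\#}t\in E$ at a function type implies
  $[s\,p]\mathbin{\#}[t\,p]\in E$ for some $p$.
\item[$\mathcal{E}_{\mathrm{MAT}}$:] $p\,s_1\dots s_n\in E$ and $\pneg(p\,t_1\dots t_n)\in E$ imply
  $n\ge1$ and $s_i\mathbin{\#}t_i\in E$ for some $i$.
\item[$\mathcal{E}_{\mathrm{DEC}}$:] $p\,s_1\dots s_n\mathbin{\#}p\,t_1\dots t_n\in E$ at type $\iota$
  implies $n\geq1$ and $s_i\mathbin{\#}t_i\in E$ for some $i$.
\item[$\mathcal{E}_{\mathrm{CON}}$:] $s=^\iota t\in E$ and $u\mathbin{\#}v\in E$ at type $\iota$ imply
  $s\mathbin{\#}u,\ t\mathbin{\#}u\in E$ or $s\mathbin{\#}v,\ t\mathbin{\#}v\in E$.
\end{description}

\begin{theorem}[Model Existence for Evident Sets~{\cite[Theorem~7.7]{bs}}]\label{thm:bs}
Every evident set is true in some Henkin model in which $\pneg$ denotes negation.
\end{theorem}

\section{Hintikka sets relative to a definition of negation}\label{sec:hintikka}

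\begin{definition}[Negation, falsum]
A \emph{negation} is a closed parameter-free term $N$ of type $o\to o$ that denotes the complement
function in every Henkin model. A \emph{falsum} is a parameter-free sentence $F$ that is false in
every Henkin model. It determines the negation $N_F:=\lambda P.\,P=F$.
\end{definition}

Steen uses $N_{\bot^o}$. Andrews~\cite{andrews} uses $N_A:=(=^o)\,F_A$, with the falsum
$F_A:=\big((\lambda P.\,\top^o)=(\lambda P.\,P)\big)$. Once a negation $N$ is fixed, we write $\neg s$
for $N\,s$ and $s\neq t$ for $\neg(s=t)$. The collection $\Hint(N)$ consists of the sets $\H$ of
sentences with the following ten properties, in which all terms are closed.

\paragraph{Properties of Hintikka sets~\cite[Def.~3.15]{steen18}, \cite[\S3]{sb}:}
\begin{description}[font=\normalfont,itemsep=0pt]
\item[$\nc$:] $\H$ never contains both $s$ and $\neg s$.
\item[$\nbe$:] $\H$ is closed under $\equiv_{\beta\eta}$.
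\item[$\nr$:] $\H$ contains no sentence $s\neq s$.
\item[$\ns$:] $u[s]_p\in\H$ and $s=t\in\H$ imply $u[t]_p\in\H$, for each position $p$.
\item[$\nbp$:] $s=^ot\in\H$ implies $s,t\in\H$ or $\neg s,\neg t\in\H$.
\item[$\nbm$:] $s\neq^ot\in\H$ implies $s,\neg t\in\H$ or $\neg s,t\in\H$.
\item[$\nfp$:] $f=^{\sigma\to\tau}g\in\H$ implies $f\,s=g\,s\in\H$ for all $s_\sigma$.
\item[$\nfm$:] $f\neq^{\sigma\to\tau}g\in\H$ implies $f\,w\neq g\,w\in\H$ for some parameter $w_\sigma$.
\item[$\nm$:] $s,\neg t\in\H$ with $s,t$ atomic implies $s\neq t\in\H$.
\item[$\nd$:] $h\,s_1\dots s_n\neq h\,t_1\dots t_n\in\H$ with $h$ a constant implies $s_i\neq t_i\in\H$
  for some $i$.
\end{description}

Two readings of ``atomic'' are in use. In~\cite{steen26} a sentence is atomic if its normal form has a
parameter as head, whereas the proof of~\cite[Theorem~1]{sb} also applies $\nm$ to $\iota$-equations.
Our results hold for both readings. The proofs of model existence use $\nm$ and $\nd$ for parameter
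heads only. The sets that we construct satisfy $\nm$ in the wider sense and $\nd$ for all constants.
We apply $\nbe$ without mention.

\begin{definition}
A set $\H\in\Hint(N)$ \emph{decides} $s$ if $s\in\H$ or $\neg s\in\H$. It is \emph{saturated} if it
decides every sentence, and \emph{positive} if it has no member of the form $\neg s$. $\ME(N)$ is the
statement that every $\H\in\Hint(N)$ has a Henkin model. For a falsum $F$ we abbreviate $\Hint(N_F)$
and $\ME(N_F)$ by $\Hint(F)$ and $\ME(F)$.
\end{definition}

\paragraph{Derived properties.} The last three parts of the first lemma
adapt~\cite[Lemmas~1 and~4]{sb}.

\begin{lemma}[Basic properties]\label{lem:basic}
Let $N$ be a negation and $\H\in\Hint(N)$.
\begin{enumerate}[(a)]
\item\label{b:w} Let $\neg w\in\H$. Then $s=w\in\H$ implies $\neg s\in\H$, and $s\neq w\in\H$ implies
  $s\in\H$.
\item\label{b:eq} If $\H$ decides all $\tau$-equations, then the relation $s\approx t$ given by
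  $s=t\in\H$ is an equivalence relation on the closed terms of type $\tau$.
\item\label{b:F} If $N$ is $N_F$ or $(=^o)\,F$ and $\H$ is not positive, then $\neg F\in\H$.
\item\label{b:top} Let $\H$ not be positive. If $N$ is $N_{\bot^\tau}$, then $\top^\tau\in\H$. If $N$
  is $N_A$, then $\top^o\in\H$.
\item\label{b:dec} If $\top^\tau\in\H$, then $\H$ decides all $\tau$-equations. If $\top^o\in\H$, then
  $\H$ is saturated.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(a)]
\item By $\nc$ we have $w\notin\H$. This excludes the first alternative of $\nbp$ and the second of
  $\nbm$.
\item Reflexivity follows from $\nr$. If $s\approx t$, then $\ns$ turns $s=s$ into $t=s$. If also
  $t\approx u$, then $\ns$ turns $s=t$ into $s=u$.
\item Let $\neg s\in\H$, so that $s=F$ or $F=s$ is in $\H$. Since $s\notin\H$, property $\nbp$ gives
  $\neg F\in\H$.
\item In the first case, \ref{b:F} and $\nfm$ give $w\neq\top^\tau\in\H$ for some parameter $w$. Since
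  $\neg\top^\tau\notin\H$ by $\nr$, property $\nbm$ gives $\top^\tau\in\H$. The second case is the same
  with $\top^o\neq w$.
\item Two applications of $\nfp$ give $(s=t)=(s=t)\in\H$ for all closed $s_\tau,t_\tau$, so $\H$
  decides $s=t$ by $\nbp$. For $\tau\equiv o$, it follows by $\nr$ that $s=s\in\H$, so $\H$ decides $s$
  by $\nbp$.\qedhere
\end{enumerate}
\end{proof}

For $N_{\bot^o}$, part (a) of the next lemma is due to Steen~\cite[Theorem~3.3]{steen26}, who uses a
logical relation; we give a syntactic proof that is available in $\RCA$. Part (b) is the familiar term
model construction, cf.~\cite{henkin,bbk04}.

\begin{lemma}[Positive sets and saturated sets]\label{lem:easy}
$\RCA$ proves that $\H\in\Hint(N)$ has a Henkin model if (a) $\H$ is positive, or (b) $\H$ is
saturated.
\end{lemma}
\begin{proof}
(a) Let $\mathcal U$ be the standard model with one individual in which every parameter of a type
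ending in $o$ is constantly true. Let $G$ be the least set of long normal formulas, open or closed,
that contains
\begin{itemize}[itemsep=0pt]
\item all formulas with a parameter as head,
\item all equations at types ending in $\iota$, and
\item $(\lambda\ov X.\,B)=(\lambda\ov X.\,C)$ whenever $B,C\in G$, where $\ov X$ may be empty.
\end{itemize}
By induction, each member of $G$ is true in $\mathcal U$ under all assignments.

Fix parameters $a_\iota$ and $p_o$. Let $\theta$ replace each free variable by the term
$\lambda\ov Y.\,a$ or $\lambda\ov Y.\,\neg p$ of its type. We show by induction on the long normal
formula $A$ that $A\theta\in\H$ implies $A\in G$. The head of $A$ is not a variable, since otherwise
$A\theta\equiv_{\beta\eta}\neg p$. So the only case to check is
$A\equiv\big((\lambda\ov X.\,B)=(\lambda\ov X.\,C)\big)$ with formulas $B,C$. Here $\nfp$ gives
$B\theta=C\theta\in\H$, and $\nbp$ gives $B\theta,C\theta\in\H$ because $\H$ is positive. Thus
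$B,C\in G$ and $A\in G$. It follows that $\mathcal U\models\H$.

(b) Let $\D_\tau$ be the set of closed terms of type $\tau$ modulo the relation $\approx$ of
Lemma~\ref{lem:basic}\ref{b:eq}. If $f\approx g$ and $s\approx t$, then $\ns$ turns $f\,s=f\,s$ into
$f\,s=g\,t$, so application is well defined on classes. If $f\not\approx g$, then saturation, $\nfm$ and
$\nc$ give a parameter $w$ with $f\,w\not\approx g\,w$, so application is extensional. By $\nbp$, $\nbm$,
$\nc$ and saturation, $\D_o$ has exactly two classes, namely $\H$ and its complement. We take $\H$ as
the value true. The value of an open term is the class of the term obtained by substituting
representatives for its free variables. Then $=^\tau$ denotes identity by the definition of $\approx$,
and the members of $\H$ are true.

Normalisation and evaluation in the finite domains of $\mathcal U$ are primitive recursive. In (b),
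each class can be represented by its least member, which is computable from $\H$. All inductions are on
$\Pi^0_1$-statements. Hence both arguments take place in $\RCA$.
\end{proof}

\begin{theorem}[The Definitions of Steen and Andrews]\label{thm:weak}
$\RCA$ proves $\ME(\bot^o)$ and $\ME(N_A)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}\ref{b:top},\ref{b:dec}, each Hintikka set for either negation is positive or
saturated. Apply Lemma~\ref{lem:easy}.
\end{proof}

\section{Reduction of $\Hint(N)$ with confrontation to evident sets}\label{sec:reduction}

For a general negation, saturation is not available. We consider instead the counterpart of
$\mathcal E_{\mathrm{CON}}$:
\begin{description}[font=\normalfont]
\item[$\ncon$:] $s=^\iota t\in\H$ and $u\neq^\iota v\in\H$ imply $s\neq u,\ t\neq u\in\H$ or
  $s\neq v,\ t\neq v\in\H$.
\end{description}
As in~\cite{sb}, we pass to a language with primitive negation. We cannot translate $\pneg$ by $N$,
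because it is not clear that $\neg\neg s\in\H$ implies $s\in\H$. We use a sentence that $\H$ already
negates.

\begin{theorem}[Model Existence for Every Negation]\label{thm:reduction}
Let $N$ be a negation. Every $\H\in\Hint(N)$ that satisfies $\ncon$ has a Henkin model.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:easy} we may assume that $\neg w\in\H$ for some sentence $w$. For a term $s$ in the
language of \S\ref{sec:evident}, let $s^*$ result from replacing $\pneg$ by $\lambda P.\,P=w$. With $s$
ranging over $\beta$-normal sentences, put
\[
E:=\{s\mid s^*\in\H\}\cup\{\pneg s\mid\neg s^*\in\H\}.
\]
If $(\pneg s)^*\in\H$, then $\neg s^*\in\H$ by Lemma~\ref{lem:basic}\ref{b:w}. Hence $\pneg s\in E$ iff
$\neg s^*\in\H$. A normal sentence $s$ whose head is not $\pneg$ is in $E$ iff $s^*\in\H$. Moreover,
$[s]^*\equiv_{\beta\eta}s^*$ for every term $s$. We check that $E$ is evident.
\begin{description}[font=\normalfont,itemsep=1pt]
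\item[$\mathcal{E}_{\neg\neg}$:] If $\pneg\pneg s\in E$, then $s^*\neq w\in\H$. So $s^*\in\H$ by
  Lemma~\ref{lem:basic}\ref{b:w}, and $s\in E$.
\item[$\mathcal{E}_{\mathrm{BQ}}$, $\mathcal{E}_{\mathrm{BE}}$, $\mathcal{E}_{\mathrm{FQ}}$,
  $\mathcal{E}_{\mathrm{FE}}$, $\mathcal{E}_{\mathrm{CON}}$:] By the equivalences above, these follow
  from $\nbp$, $\nbm$, $\nfp$ (with the argument $u^*$), $\nfm$ and $\ncon$, respectively.
\item[$\mathcal{E}_{\mathrm{MAT}}$:] We have $p\,\ov{s^*}\in\H$ and $\neg(p\,\ov{t^*})\in\H$, so
  $n\geq1$ by $\nc$. Now $\nm$ and $\nd$ give $s_i^*\neq t_i^*\in\H$ for some $i$.
\item[$\mathcal{E}_{\mathrm{DEC}}$:] We have $p\,\ov{s^*}\neq p\,\ov{t^*}\in\H$, so $n\geq1$ by $\nr$,
  and $\nd$ applies.
\end{description}
For $s\in\H$ we have $[s]^*\equiv[s]\in\H$, and thus $[s]\in E$. The model of $E$ given by
Theorem~\ref{thm:bs} is therefore a model of $\H$.
\end{proof}

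\begin{corollary}\label{cor:iota}
Every $\H\in\Hint(\bot^\iota)$ satisfies $\ncon$. Hence $\ME(\bot^\iota)$ is true.
\end{corollary}
\begin{proof}
Let $s=^\iota t$ and $u\neq^\iota v$ be in $\H$. Then $\H$ is not positive, so it decides all
$\iota$-equations by Lemma~\ref{lem:basic}\ref{b:top},\ref{b:dec}. We have $s\approx t$ and
$u\not\approx v$. By Lemma~\ref{lem:basic}\ref{b:eq}, one of $u,v$ lies outside the class of $s$ and
$t$, and the two corresponding disequations are in $\H$.
\end{proof}

\section{Lower Bound: The Strength of $\ME(\bot^\iota)$}\label{sec:lower}

In this section $\neg$ is $N_{\bot^\iota}$. We turn an arbitrary countable first-order structure into a
Hintikka set, without interpreting any higher-order quantifier.

Let $L$ be a finite set of first-order parameters. Let $\A$ be a countable $L$-structure, given
together with its satisfaction relation. Choose a parameter $c_e\notin L$ of type $\iota$ as a name for
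each element $e$ of $\A$. Fix one element $e_0$ and two parameters $w_0,w_1$ of type $o$. In the next
two definitions, all terms are in long normal form and all free variables have type $\iota$ or $o$.

Each term $u$ of type $\iota$ has a \emph{reading} $u^\circ$, which is a first-order term. We put
$X^\circ:=X$ for a variable, $(k\,\ov u)^\circ:=k(\ov{u^\circ})$ if $k$ is in $L$ or a name, and
$(h\,\ov u)^\circ:=c_{e_0}$ for every other parameter $h$.

\begin{definition}[Tame formulas]
The \emph{tame} formulas $A$ and their first-order readings $A^\circ$ are generated as follows.
\begin{enumerate}[(T1),itemsep=0pt]
\item $w_0$ and $w_1$ are tame, with the readings false and true.
\item If $B$ is tame, then $(\lambda P_o.\,P)=(\lambda P_o.\,B)$ is tame, with the reading false.
\item Let $\ov X$ be a possibly empty list of variables of type $\iota$. If $u,v$ are both of type
  $\iota$ or both tame formulas, then $(\lambda\ov X.\,u)=(\lambda\ov X.\,v)$ is tame. Its reading is
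  $\forall\ov X\,(u^\circ=v^\circ)$ or $\forall\ov X\,(u^\circ\leftrightarrow v^\circ)$, respectively.
\end{enumerate}
$\H_\A$ is the set of sentences whose long normal form $A$ is tame and satisfies $\A\models A^\circ$.
\end{definition}

Every tame formula has a constant as head, and the type of a tame equation determines whether it falls
under (T2) or (T3). A direct induction gives the following fact.
\begin{itemize}
\item[(S)] Substituting a long normal term for a free variable of base type preserves long normal forms
  and tameness. For $X_\iota$, the reading of $u[t/X]$ is $u^\circ[t^\circ/X]$. For $P_o$, the reading
  of $u[t/P]$ is $u^\circ$.
\end{itemize}
The last assertion holds because, in a term of type $\iota$ or a tame formula, a free Boolean variable
occurs only inside arguments that the reading discards.

\begin{lemma}[Structures yield Hintikka sets]\label{lem:tame}
$\RCA$ proves that $\H_\A$ exists and belongs to $\Hint(\bot^\iota)$.
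\end{lemma}
\begin{proof}
We identify sentences with their long normal forms, and we call a tame sentence true or false according
to its reading in $\A$. The long normal form of $\top^\iota$ is
$(\lambda XY.\,X=Y)=(\lambda XY.\,X=Y)$, which is tame by (T3). So $\bot^\iota$ is tame and false by
(T2). An $o$-equation is tame iff both of its sides are. Hence $\neg A\in\H_\A$ iff $A$ is tame and false.
This gives $\nc$, $\nbe$, $\nbp$, $\nbm$ and $\nm$.
\begin{description}[font=\normalfont]
\item[$\nr$:] A tame sentence $s=s$ does not fall under (T2), since the variable $P$ is not tame. So it
  falls under (T3) and is true.
\item[$\nfp$:] A true equation between functions falls under (T3) with $\ov X$ nonempty. Its instances
  are tame and true by (S).
\item[$\nfm$:] For a false equation under (T3), use the name of the first component of a
  counterexample in $\A$. Under (T2), use the $w_i$ whose truth value differs from that of $B^\circ$. In
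  both cases the instance is tame and false by (S).
\item[$\nd$:] Let $h\,\ov s=h\,\ov t$ be tame and false. Then $n\geq1$ by $\nr$. The left side has a
  constant head, so the equation falls under (T3).

  Let $h$ be a parameter. It is not $w_0$ or $w_1$, so its type ends in $\iota$. The readings of the two
  sides differ, so $h\in L$ and some $s_i=t_i$ is a false $\iota$-equation.

  Let $h$ be $=^\tau$ and $n\equiv1$. Then $\tau$ is $\iota$, and
  $\forall X\,(s_1^\circ=X\leftrightarrow t_1^\circ=X)$ is false. So $s_1=t_1$ is false.

  Let $h$ be $=^\tau$ and $n\equiv2$. Then $s_1=s_2$ and $t_1=t_2$ are tame $\tau$-equations with
  different truth values. They cannot both fall under (T2), so both fall under (T3). Hence $s_1=t_1$ and
  $s_2=t_2$ are tame, and they cannot both be true.
\item[$\ns$:] Let $s=t\in\H_\A$. This equation falls under (T3), say with
  $s\equiv\lambda\ov X.\,s'$ and $t\equiv\lambda\ov X.\,t'$. Let $Z$ be a fresh variable of the type of
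  $s$. Consider long normal terms $V$ of base type whose free variables, apart from $Z$, have base
  types. Let $V^s$ and $V^t$ be the long normal forms of $V[s/Z]$ and $V[t/Z]$. We claim:
  \begin{enumerate}[(i),itemsep=0pt]
  \item If $V$ has type $\iota$, then $(V^s)^\circ$ and $(V^t)^\circ$ have the same value in $\A$ under
    all assignments.
  \item If $V$ has type $o$ and $V^s$ is tame, then $V^t$ is tame, and the two readings are equivalent
    in $\A$ under all assignments.
  \end{enumerate}
  Property $\ns$ is the case of (ii) in which $V$ is the long normal form of $u[Z]_p$. We prove the claim
  by induction on $V$.

  Let $V\equiv Z\,\ov v$. The $\ov v$ have type $\iota$, so $V^s\equiv s'[\ov{v^s}/\ov X]$ and
  $V^t\equiv t'[\ov{v^t}/\ov X]$. The claim follows from (S), from (i) for $\ov v$, and from the truth
  of $s=t$. The other cases of (i) follow directly from the definition of readings and the induction
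  hypothesis.

  In the other cases of (ii), $V$ and $V^s$ have the same head. So $V$ is $w_0$, $w_1$ or an equation
  $(\lambda\ov Y.\,V_1)=(\lambda\ov Y.\,V_2)$ with $V_1,V_2$ of base type. If $V^s$ falls under (T3),
  apply the induction hypothesis to $V_1$ and $V_2$. If it falls under (T2), then $V_1^s$ is the bound
  variable $P$. The head of $V_1$ is not $Z$, since otherwise $s'$ would be a tame formula and $V_1^s$
  would have a constant head. Thus $V_1\equiv P$. By the induction hypothesis $V_2^t$ is tame, so $V^t$
  also falls under (T2).
\end{description}
Normal forms, tameness and readings are primitive recursive. So $\H_\A$ is computable from the
satisfaction relation of $\A$, and the inductions above are available in $\RCA$.
\end{proof}

Note that $\H_\A$ contains $\neg\bot^\iota$ but decides no Boolean parameter other than $w_0$ and $w_1$.

\begin{theorem}[Lower Bound]\label{thm:lower}
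$\WKL$ proves that $\ME(\bot^\iota)$ implies the 1-consistency of $\Zw$. Consequently,
$\ME(\bot^\iota)$ is true but not provable in $\Zw$.
\end{theorem}
\begin{proof}
We argue in $\WKL+\ME(\bot^\iota)$. Suppose that $\Zw$ proves a false $\Sigma_1$-sentence. Every
$\Sigma_1$-formula is equivalent to a Diophantine one, provably in
$\mathsf I\Delta_0+\mathsf{exp}$~\cite{gd}. Applying this to a fixed universal $\Sigma_1$-formula and
substituting a numeral, we obtain terms $p,q$ over $L:=\{0,S,+,\cdot\}$ such that $p=q$ has no solution
in the natural numbers, although $\Zw$ proves that it has one. Let $T$ consist of the
axioms~\eqref{eq:axioms} and $\forall\ov x\;p\neq q$. Then $T$ is inconsistent in HOL.

On the other hand, $T$ consists of universal sentences that are true in the natural numbers. By
Herbrand's theorem, which is provable in $\RCA$, it is consistent in first-order logic. By the
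completeness theorem in $\WKL$~\cite[\S IV.3]{simpson}, it has a countable model $\A$ with a
satisfaction relation.

Each axiom of $T$ is expressed in HOL by a sentence of the form (T3) whose reading is equivalent to
that axiom. The recursion equations have this form directly, and for the other axioms we take
\[
(\lambda X.\,SX=0)=(\lambda X.\,\bot^\iota),\quad
(\lambda XY.\,SX=SY)=(\lambda XY.\,X=Y),\quad
(\lambda\ov X.\,p=q)=(\lambda\ov X.\,\bot^\iota).
\]
All these sentences are in $\H_\A$. By Lemma~\ref{lem:tame} and $\ME(\bot^\iota)$, they have a Henkin
model. Since this model comes with an evaluation function, a $\Pi^0_1$-induction on derivations shows
that HOL is sound for it. So $T$ is consistent in HOL, a contradiction.

Finally, $\ME(\bot^\iota)$ is true by Corollary~\ref{cor:iota}. As $\Zw$ includes $\WKL$, a proof of
$\ME(\bot^\iota)$ in $\Zw$ would contradict G\"odel's second incompleteness theorem.
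\end{proof}

Theorem~\ref{thm:lower} is a lower bound only; we do not claim the converse implication. It limits both
generalisations of the theorem of~\cite{sb} and reductions to it.

\begin{corollary}\label{cor:noreduction}
Neither of the following statements is provable in $\Zw$.
\begin{enumerate}[(a),itemsep=0pt]
\item Every set in $\Hint(\bot^\iota)$ that satisfies $\ncon$ has a Henkin model.
\item Every set in $\Hint(\bot^\iota)$ is contained in a set in $\Hint(\bot^o)$, over a signature with
  countably many additional parameters.
\end{enumerate}
\end{corollary}
\begin{proof}
Each implies $\ME(\bot^\iota)$ in $\RCA$: the first by the elementary argument for $\ncon$ in
Corollary~\ref{cor:iota}, the second by Theorem~\ref{thm:weak}.
\end{proof}

\section{Counterexample: Hintikka Sets without Models}\label{sec:counter}

We now build an ordered structure with two different true values and a function that separates them.
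A true equation will only mean that its left side lies below its right side, which is enough for $\ns$.
The construction depends on a finite set $\K$ of first-order parameters containing some $a$ of type
$\iota$. For Theorem~\ref{thm:false}, $\K:=\{a\}$ suffices; the general case is needed in
\S\ref{sec:undec}.

\paragraph{Domains.} Let $\D_o:=\{\un,0,1,1'\}$, where $\un$ lies below the other three values and these
are pairwise incomparable. The values $1$ and $1'$ are \emph{designated}. A \emph{tree} is a closed
first-order term over $\K$. Let $\D_\iota$ consist of the trees and three new elements
$\alpha,\gamma,\delta$, with the partial order generated by
\[
a\sqsubseteq\alpha\sqsubseteq\gamma,\qquad a\sqsubseteq\delta .
\]
The \emph{shadow} $\sh(x)$ is $x$ for a tree $x$, and $a$ for $\alpha,\gamma,\delta$. Comparable elements
have the same shadow.

A \emph{code} is a closed term whose constants belong to $\K\cup\{*\}$, for a fixed Boolean parameter
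$*$. We define the remaining domains together with a relation of tracking. Every code of type $o$
\emph{tracks} every element of $\D_o$. A code of type $\iota$ tracks $x\in\D_\iota$ if its normal form
is $\sh(x)$. A code $r$ tracks a function $x:\D_\sigma\to\D_\tau$ if $r\,q$ tracks $x\,y$ whenever $q$
tracks $y$. Let $\D_{\sigma\to\tau}$ be the set of monotone functions that are tracked by some code,
ordered pointwise. Then every element has a code, and tracking is invariant under conversion of codes.
Constant functions belong to the domains. If $\tau$ ends in $o$, then every code tracks every function
of its type, so $\D_{\sigma\to\tau}$ contains all monotone functions.

\paragraph{Parameters.} Each $k\in\K$ denotes the function that maps $\ov x$ to the tree
$k(\ov{\sh(x)})$; it is tracked by $k$. We pick further parameters $p_0,p_1$ of type $o$, $c$ of type
$\iota$ and $f$ of type $o\to\iota$. The first three denote $0$, $1$ and $\gamma$. The parameter $f$
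denotes the monotone function
\[
1\mapsto\alpha,\qquad 1'\mapsto\delta,\qquad 0\mapsto a,\qquad \un\mapsto a,
\]
which is tracked by $\lambda P.\,a$. Every other parameter denotes $a$ or $\un$, or the constant function
of its type with that final value. An element is \emph{named} if some parameter denotes it.

\paragraph{Equality.} The constant $=^\tau$ denotes the function $e_\tau$ given by
\[
e_o(x,y):=\begin{cases}0&\text{if }(x,y)\equiv(1,0),\\ 1'&\text{if }(x,y)\equiv(0,0),\\
\un&\text{otherwise,}\end{cases}
\qquad
e_\iota(x,y):=\begin{cases}0&\text{if }\sh(x)\not\equiv\sh(y)\text{ or }(x,y)\equiv(\gamma,\delta),\\
1&\text{if }x\in\{\alpha,\gamma\}\text{ and }y\equiv\gamma,\\ \un&\text{otherwise,}\end{cases}
\]
and, for $\tau\equiv\sigma_1\to\dots\to\sigma_n\to\nu$ with $n\geq1$ and $\nu$ a base type, by
\[
e_\tau(x,y):=\begin{cases}
0&\text{if }\nu\equiv o,\ \sigma_n\equiv o,\text{ and }e_o(x\,\ov z,y\,\ov z)\equiv0
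  \text{ for some named }z_1,\dots,z_n,\\
1&\text{if }\nu\equiv o,\ \sigma_n\not\equiv o,\text{ and }x\,\ov z\equiv y\,\ov z\equiv0
  \text{ for all }z_1,\dots,z_n,\\
\un&\text{otherwise.}\end{cases}
\]
In each case the preimages of $0$, $1$ and $1'$ are upward closed. So $e_\tau$ is monotone and belongs
to $\D_{\tau\to\tau\to o}$.

\begin{lemma}[Properties of the structure]\label{lem:structure}
\mbox{}
\begin{enumerate}[(a),itemsep=0pt]
\item\label{s:val} Every term $u$ has a value $\|u\|$ under each assignment. The value is monotone in the
  assignment and invariant under conversion. It is tracked by each code obtained from $u$ by replacing
  its constants and free variables with codes that track their values.
\item\label{s:le} If $e_\tau(x,y)$ is designated, then $x\sqsubseteq y$.
\item\label{s:refl} $e_\tau(x,x)\not\equiv0$.
\item\label{s:both} If $e_\tau$ takes both of the values $0$ and $1$, then $\tau\equiv\iota$.
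\item\label{s:con} If $e_\iota(x,y)\equiv1$ and $e_\iota(x',y')\equiv0$, then $e_\iota(x,x')\equiv0$ or
  $e_\iota(y,y')\equiv0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Existence, monotonicity and tracking are proved together by induction on $u$. Constants, variables
and applications are immediate. For $\lambda X.\,v$, consider the function that sends $y$ to the value of
$v$ with $y$ assigned to $X$. By the induction hypothesis it is monotone. It is tracked by the
substitution instance $r$ of $\lambda X.\,v$, since $r\,q$ converts to the instance of $v$ with $q$ in
place of $X$. So it belongs to the domain of its type. Invariance under conversion holds in any frame of
functions in which all terms have values.

(b)--(d) are read off from the definitions.

(e) Both $x$ and $y\equiv\gamma$ have the shadow $a$. If $(x',y')\equiv(\gamma,\delta)$, then
$e_\iota(y,y')\equiv0$. Otherwise $x'$ and $y'$ have different shadows, and one of these is not $a$.
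\end{proof}

Let $\H_\K$ be the set of sentences whose value is designated.

\begin{lemma}[Unsatisfiable Hintikka sets]\label{lem:unsat}
Let $F$ be a falsum with $\|F\|\equiv0$. Then $\H_\K\in\Hint(F)$, and $\H_\K$ contains the sentences
\[
p_1,\qquad f\,p_1=c,\qquad c\neq f\,(\neg F),
\]
which have no common Henkin model.
\end{lemma}
\begin{proof}
The value of $\neg s$ is $e_o(\|s\|,0)$, so $\neg s\in\H_\K$ iff $\|s\|\equiv0$. This gives $\nc$.
Properties $\nbe$ and $\nr$ follow from Lemma~\ref{lem:structure}\ref{s:val},\ref{s:refl}.
\begin{description}[font=\normalfont,itemsep=1pt]
\item[$\ns$:] If $s=t\in\H_\K$, then $\|s\|\sqsubseteq\|t\|$ by Lemma~\ref{lem:structure}\ref{s:le}.
  Hence $\|u[s]_p\|\sqsubseteq\|u[t]_p\|$ by monotonicity, and designated values are maximal.
\item[$\nbp$:] If $s=^ot\in\H_\K$, then both sides have the value $0$, so $\neg s,\neg t\in\H_\K$.
\item[$\nbm$:] If $s\neq^ot\in\H_\K$, then $\|s\|\equiv1$ and $\|t\|\equiv0$, so $s,\neg t\in\H_\K$.
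\item[$\nfp$:] In a designated equation between functions, both sides are constantly $0$ and
  $\sigma_n\not\equiv o$. Applying both sides to a closed term gives an equation of value $1$ if
  $n\geq2$, and of value $1'$ if $n\equiv1$.
\item[$\nfm$:] If an equation between functions has the value $0$, take a parameter that names the first
  component $z_1$ of the witness. The resulting equation again has the value $0$.
\item[$\nm$:] Neither an $\iota$-equation nor a sentence with a parameter as head has the value $1'$. So
  for atomic $s,t$ with $s,\neg t\in\H_\K$ we get $\|s=t\|\equiv e_o(1,0)\equiv0$.
\item[$\nd$:] Let $\|h\,\ov s=h\,\ov t\|\equiv0$. By Lemma~\ref{lem:structure}\ref{s:refl}, $n\geq1$ and
  $h$ does not denote a constant function. Also $h$ is not $f$, since $e_\iota$ is never $0$ on
  $\{a,\alpha,\delta\}$.

  Let $h\in\K$. Then $h$ is fully applied, because equality at a function type ending in $\iota$ is
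  never $0$. The two sides denote different trees. So some $\|s_i\|$ and $\|t_i\|$ have different
  shadows, and $s_i\neq t_i\in\H_\K$.

  Let $h$ be $=^\tau$. The case $n\equiv1$ would require $\tau\equiv o$ and $e_o(\|s_1\|,z)\equiv1$ for
  some $z$, but $e_o$ omits the value $1$. For $n\equiv2$ we have $\|s_1=s_2\|\equiv1$ and
  $\|t_1=t_2\|\equiv0$, and Lemma~\ref{lem:structure}\ref{s:both},\ref{s:con} applies.
\end{description}
Since $\|p_1\|\equiv1$ and $\|\neg F\|\equiv1'$, we have $\|f\,p_1=c\|\equiv e_\iota(\alpha,\gamma)\equiv1$
and $\|c=f\,(\neg F)\|\equiv e_\iota(\gamma,\delta)\equiv0$. So the three sentences are in $\H_\K$. In a
Henkin model of $p_1$, the sentences $p_1$ and $\neg F$ are both true. Hence $f\,p_1$ and $f\,(\neg F)$
have the same value, and the other two sentences contradict each other.
\end{proof}

\begin{theorem}[Failure of Model Existence]\label{thm:false}
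$K$ is a falsum, and $\ME(K)$ is false.
\end{theorem}
\begin{proof}
In every Henkin model, the two projections differ on the arguments true and false. In the structure
above, they map the named arguments $1,0$ to $1$ and $0$. So $\|K\|\equiv0$, and Lemma~\ref{lem:unsat}
applies.
\end{proof}

\section{Use Case: Undecidability of Model Existence}\label{sec:undec}

We finally show that no decidable criterion singles out the definitions for which the ten properties
suffice. We use the following result.

\begin{theorem}[Second-Order Unification~\cite{goldfarb}]\label{thm:goldfarb}
There is a finite set $\K$ of first-order parameters, containing one of type $\iota$, for which the
following problem is undecidable. Given terms $u,v$ of type $\iota$ built from $\K$ and first-order
variables $\ov Y$, are there closed terms $\ov r$ over $\K$ with
$u[\ov r/\ov Y]\equiv_{\beta\eta}v[\ov r/\ov Y]$?
\end{theorem}

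Requiring $\ov r$ to be closed is no restriction, as remaining variables can be replaced by constant
functions. We may also assume that $\ov Y$ is nonempty. Given $u$ and $v$, let $\hat u$ and $\hat v$
result from replacing the members of $\K$ by fresh variables $\ov Z$, and define
\begin{align*}
\varphi&:=\big((\lambda\ov Y.\,\hat u=\hat v)=(\lambda\ov Y.\,K)\big),\\
\psi&:=\big((\lambda Q_o.\,Q)=(\lambda Q_o.\,Q=(\varphi=K))\big),\\
F_{u,v}&:=\big((\lambda\ov Z\,P_o.\,\varphi)=(\lambda\ov Z\,P_o.\,\psi)\big).
\end{align*}
In a Henkin model, $\varphi=K$ is the negation of $\varphi$, and hence so is $\psi$. Thus $F_{u,v}$ is a
falsum for all $u$ and $v$. A Hintikka set that negates it must assert an instance of $\varphi$ or of
$\psi$. Asserting $\psi$ forces saturation, and a unifier makes $\varphi$ do the same.

\begin{theorem}[Undecidability]\label{thm:undec}
$\ME(F_{u,v})$ holds iff $u$ and $v$ are unifiable. Hence no algorithm decides $\ME(F)$, even when its
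input $F$ is guaranteed to be a falsum.
\end{theorem}
\begin{proof}
Let $\ov r$ be a unifier and $\H\in\Hint(F_{u,v})$. By Lemma~\ref{lem:easy} it suffices to show that $\H$
is saturated if it is not positive. In that case $\neg F_{u,v}\in\H$ by Lemma~\ref{lem:basic}\ref{b:F}.
Repeated use of $\nfm$ gives parameters $\ov w$ such that $\varphi'\neq\psi'\in\H$, where the prime
indicates the substitution of $\ov w$ for $\ov Z$. By $\nbm$, one of $\varphi'$ and $\psi'$ is in $\H$.
\begin{itemize}[itemsep=1pt]
\item If $\psi'\in\H$, then $\nfp$ gives $s=(s=(\varphi'=K))\in\H$ for every sentence $s$. So $\H$
  decides $s$ by $\nbp$.
\item If $\varphi'\in\H$, apply $\nfp$ to the terms $\ov r$, with $\ov w$ in place of the members of
  $\K$. This gives $(t=t)=K\in\H$ for some closed $t_\iota$. By $\nbp$ and $\nr$ we get $K\in\H$. Then
  $\nfp$ gives $s=s\in\H$ for every sentence $s$, and $\H$ decides $s$ by $\nbp$.
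\end{itemize}

Now let $u$ and $v$ not be unifiable. We evaluate $F_{u,v}$ in the structure of \S\ref{sec:counter} for
$\K$. Assign to $\ov Z$ the values of the members of $\K$; these are named. Take any values for $\ov Y$,
and let $\ov r$ be codes in long normal form that track them. The $\ov r$ do not contain $*$, because
their bound variables and the members of $\K$ only take arguments of type $\iota$. By
Lemma~\ref{lem:structure}\ref{s:val}, the shadows of $\|\hat u\|$ and $\|\hat v\|$ are the normal forms of
$u[\ov r/\ov Y]$ and $v[\ov r/\ov Y]$, and these differ. Hence $\|\hat u=\hat v\|\equiv0$ for all values
of $\ov Y$.

Since $\|K\|\equiv0$ and the last variable in $\ov Y$ is not Boolean, it follows that $\|\varphi\|\equiv1$
and $\|\varphi=K\|\equiv0$. At the named argument $1$, the two sides of $\psi$ take the values $1$ and
$e_o(1,0)\equiv0$, so $\|\psi\|\equiv0$. The two sides of $F_{u,v}$ therefore take the values $1$ and $0$
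at named arguments, the last of which is Boolean. Thus $\|F_{u,v}\|\equiv0$, and $\ME(F_{u,v})$ fails by
Lemma~\ref{lem:unsat}.

As $F_{u,v}$ is computable from $u$ and $v$, the second assertion follows from
Theorem~\ref{thm:goldfarb}.
\end{proof}

\paragraph{Summary of definitions and their model existence theorems.} The table lists the status of
model existence for the ten properties alone. With $\ncon$ added, it is true in every row by
Theorem~\ref{thm:reduction}.

\begin{center}
\begin{tabular}{l||l|l}
\textbf{Definition} & \textbf{Model existence} & \textbf{Reference}\\
\hline
$\bot^o$ (Steen), $N_A$ (Andrews) & provable in $\RCA$ & Theorem~\ref{thm:weak}\\
$\bot^\iota$ & true, not provable in $\Zw$ & Theorem~\ref{thm:lower}\\
$K$ & false & Theorem~\ref{thm:false}\\
$F_{u,v}$ & true iff $u$ and $v$ are unifiable & Theorem~\ref{thm:undec}
\end{tabular}
\end{center}

\begin{thebibliography}{99}
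\small
\bibitem{andrews} P.~B. Andrews. \emph{An Introduction to Mathematical Logic and Type Theory: To Truth
  Through Proof}. Second edition, Kluwer, 2002.
\bibitem{arai} T.~Arai. Cut-eliminability in second order logic calculi. arXiv:1701.00929, 2017.
\bibitem{bbk04} C.~Benzm\"uller, C.~E. Brown and M.~Kohlhase. Higher-order semantics and extensionality.
  \emph{Journal of Symbolic Logic} 69:1027--1088, 2004.
\bibitem{bbk09} C.~Benzm\"uller, C.~E. Brown and M.~Kohlhase. Cut-simulation and impredicativity.
  \emph{Logical Methods in Computer Science} 5(1), 2009.
\bibitem{brown07} C.~E. Brown. \emph{Automated Reasoning in Higher-Order Logic: Set Comprehension and
  Extensionality in Church's Type Theory}. College Publications, 2007.
\bibitem{bs} C.~E. Brown and G.~Smolka. Analytic tableaux for simple type theory and its first-order
  fragment. \emph{Logical Methods in Computer Science} 6(2), 2010.
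\bibitem{church} A.~Church. A formulation of the simple theory of types. \emph{Journal of Symbolic
  Logic} 5:56--68, 1940.
\bibitem{gd} H.~Gaifman and C.~Dimitracopoulos. Fragments of Peano's arithmetic and the MRDP theorem. In
  \emph{Logic and Algorithmic}, Monographies de L'Enseignement Math\'ematique 30, 187--206, 1982.
\bibitem{girard} J.-Y. Girard. \emph{Proof Theory and Logical Complexity}, Volume I. Bibliopolis, 1987.
\bibitem{goldfarb} W.~D. Goldfarb. The undecidability of the second-order unification problem.
  \emph{Theoretical Computer Science} 13:225--230, 1981.
\bibitem{henkin} L.~Henkin. Completeness in the theory of types. \emph{Journal of Symbolic Logic}
  15:81--91, 1950.
\bibitem{schuette} K.~Sch\"utte. Syntactical and semantical properties of simple type theory.
  \emph{Journal of Symbolic Logic} 25:305--326, 1960.
\bibitem{simpson} S.~G. Simpson. \emph{Subsystems of Second Order Arithmetic}. Second edition, Cambridge
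  University Press, 2009.
\bibitem{steen18} A.~Steen. \emph{Extensional Paramodulation for Higher-Order Logic and its Effective
  Implementation Leo-III}. PhD thesis, Freie Universit\"at Berlin, 2018.
\bibitem{steen26} A.~Steen. The greatest unsaturated Hintikka set for extensional type theory.
  arXiv:2612.24449, 2026.
\bibitem{sb} A.~Steen and C.~Benzm\"uller. On reductions of Hintikka sets for higher-order logic.
  arXiv:2004.07506, 2020. Journal version: \emph{Journal of Applied Logics} 12(7):1813--1834, 2025.
\bibitem{leo} A.~Steen and C.~Benzm\"uller. Extensional higher-order paramodulation in Leo-III.
  \emph{Journal of Automated Reasoning} 65:775--807, 2021.
\end{thebibliography}

\end{document}
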